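# Learning Correlated Equilibria among Clusters That Share Actions and a Key: Regret Exponents 11/19 and 3/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite repeated games whose players are grouped into clusters. The members of a cluster see one another's actions and share a secret random key. Each sees only its own payoff, and there is no other channel. For a cluster of fixed size facing outsiders who react to its past play, we determine the worst-case regret for joint deviations over $T$ periods, up to logarithmic factors. It is $T^{11/19}$ for two members and $T^{3/5}$ for three or more, compared with $T^{1/2}$ for a single decision maker. The upper bounds hold for internal regret. The lower bounds hold even for external regret in a binary consensus game. If every cluster uses our algorithm, empirical play converges almost surely, at an explicit rate, to the correlated equilibria of the game between clusters.

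**Keywords:** Adaptive learning, cluster monitoring, correlated equilibrium, minimax regret.

## 1 Introduction

Gharehshiran and Krishnamurthy [1] introduced repeated games in which a player earns a known local payoff inside its cluster and an unknown global payoff that depends on outsiders. Actions are observed within a cluster and nowhere else. They showed that a regret-based rule leads to correlated $\varepsilon$-equilibria, and their simulations suggest that the local observations speed this up. That equilibrium set, however, can be reached without observing anyone [3]. It also contains outcomes in which a cluster stays coordinated on the wrong joint action forever. We therefore ask: can a cluster whose members watch each other learn as a single rational player, and how fast?

The difficulty is that the evidence for a joint move is split among the members. They can exchange it only through their actions, which disturbs the local task. Meanwhile, outsiders can exploit any delay in the cluster's response.

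**Main Results:** Fix a cluster of $m$ members with finite action sets and a secret common key. Outsiders may react arbitrarily to past actions. Up to logarithmic factors, and constants that depend on the number of joint actions, the optimal worst-case regret is as follows.

| Cluster size | Regret | Source |
|---|---|---|
| $m=1$ | $T^{1/2}$ | known [4,5] |
| $m=2$ | $T^{11/19}$ | Theorems 1 and 2 |
| $m\ge3$ | $T^{3/5}$ | Theorems 1 and 2 |

Without a key the regret can be linear (Remark 2). When all clusters use the algorithm, play approaches the correlated equilibria of the game between clusters (Corollary 1). If each cluster's local objective is an exact potential for its local payoffs, these equilibria refine those of [1].

Two mechanisms give the upper bounds. First, the members follow a secret random plan that any of them may veto. The *absence* of a veto changes the conditional law of the plan, so the cluster responds to evidence that nobody has announced. Second, two members can check whether their evidence cancels by each playing a hash of it. This disturbs play only when the hashes disagree. The lower bounds show that a third member removes this advantage.

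**Context:** Regret-based learning of correlated equilibria by individual players is developed in [2–5]. Team fictitious play [6] learns team behavior in a special class of games, with the actions of all teams observed.

The closest regret bounds concern multi-player bandits with collisions, where players face common arm rewards. Alatur et al. [7] obtain order $T^{2/3}$ by playing in blocks and signalling between them. Bubeck et al. [8] obtain a square-root rate for two players against a non-reactive adversary, and show that a reactive one forces linear regret without shared randomness. Gan [9] obtains a square-root rate without collision information. Kanade et al. [10] trade regret against explicit messages. To our knowledge, the rates above have not been determined in this literature.

We borrow several ideas. Signalling by deliberate mistakes appears in [11], and tracking a distribution by rejection sampling in [8,12]. Paying for infrequent updates with negative regret appears in [10]. Log-barrier weights, the tree formula and the nonnegativity of internal regret are combined in [13]. We also use implicit exploration [14], Fourier features and random grids [15], and the fingerprint and rectangle arguments of communication complexity [16].

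## 2 Regret-Based Learning by a Cluster

### 2.1 Game Model

Items 1 and 2, and the monitoring structure in item 4, follow [1].

1) *Clusters.* Finitely many players are partitioned into clusters. Each player has a finite set of at least two actions. We focus on a cluster $C=\{1,\dots,m\}$, whose set of joint actions is $S$, with $N=|S|$.

2) *Payoffs.* When $C$ plays $a\in S$ and the outsiders play $a^{-C}$, member $k$ receives $U_l^k(a)+U_g^k(a^k,a^{-C})$. Both terms lie in $[0,1]$. The member knows $U_l^k$ but not $U_g^k$.

3) *Cluster objective.* The members agree on a function $f:S\to[0,m]$, and the cluster's payoff is
$$W(a,a^{-C})=f(a)+\sum_{k\in C}U_g^k(a^k,a^{-C}).\tag{1}$$
If $f=\sum_kU_l^k$, this is the members' total payoff. If $f$ is an exact potential for the local payoffs, a unilateral deviation changes $W$ by exactly the deviator's gain. A common local payoff has such a potential, as does the local game in the numerical example of [1].

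4) *Information.* After period $t$, each member sees $a_t\in S$ and its own payoff, hence its realized global payoff. The members also share a *key*, an unlimited supply of common random variables. Outsiders may know the algorithm and all past actions. Their own randomness is independent of the key and of the members' private coins.

5) *Regret.* With $W_t=W(\cdot,a_t^{-C})$, the cluster's internal regret is
$$\mathrm{Reg}_T=\max_{i,j\in S}\sum_{t\le T}\mathbb I\{a_t=i\}\,[W_t(j)-W_t(i)].\tag{2}$$
Its external regret, $\max_j\sum_{t\le T}[W_t(j)-W_t(a_t)]$, is at most $N\,\mathrm{Reg}_T$.

### 2.2 Learning by Vetoes and Comparisons

Let $m\ge2$. In Sections 2 and 3, implied constants depend only on $N$ unless stated otherwise, and $T$ is large in terms of $N$. We write $\Lambda=\log T$, and $|\cdot|$ for the maximum norm.

*Parameters.* Let $\chi=11/19$ if $m=2$ and $\chi=3/5$ if $m\ge3$, and put $B=T^\chi$. Let $s$ be the least power of two with $s\ge T^{1-\chi}$. If $m=2$, let $H$ be the least power of two with $H\ge s^{3/4}$. If $m\ge3$, let $H=2s$. Put
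$$\rho=\frac1{s\Lambda},\qquad \eta=\frac{\rho}{\Lambda\sqrt H}.$$
Both $T/s$ and $s\sqrt H$ are of order $B$, so $1/\eta=O(B\Lambda^2)$.

*Losses.* Member $k$ observes the value at $a_t$ of its share
$$\ell_t^k(a)=\frac{2-f(a)/m-U_g^k(a^k,a_t^{-C})}{2m}\in[0,1/m].$$
The shares sum to $\ell_t=1-W_t/(2m)$, so it suffices to bound regret for these losses. We round all shares down to multiples of $1/T$, which changes the regret by $O(1)$. For a distribution $p$ on $S$ and $a\in S$, define $M(p,a)\in\mathbb R^{S\times S}$ by
$$M(p,a)_{ij}=\frac{p(i)\,(\mathbb I\{i=a\}-\mathbb I\{j=a\})}{p(a)+1/s}.$$

*Weights.* The members keep a common vector $\theta$, indexed by pairs $e=(i,j)\in S\times S$, with zero diagonal. Let $w_e=1/(\nu-\theta_e)$, where $\nu>\max_e\theta_e$ is determined by $\sum_ew_e=1$. For $z\in\mathbb R^{S\times S}$, let $\pi(z)$ be the invariant law of the chain on $S$ with jump rates $w_{ij}\exp(z_{ij})$. Put $q=\pi(0)$, and let $D:\mathbb R^{S\times S}\to\mathbb R^S$ be the derivative of $\log\pi$ at $0$.

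**Lemma 1.** *The function $Dz$ has $q$-mean zero, and $|Dz|=O(|z|)$. If $|z|\le1$ and $p\propto q\exp(Dz)$, then $|\log(p/q)|=O(|z|)$ and $|\log(p/\pi(z))|=O(|z|^2)$. Moreover, for every $a\in S$,*
$$\sum_ew_e\exp(z_e)M(\pi(z),a)_e=0,\qquad \max_e|w_eM(q,a)_e|\le\min\{1,\,2(1-q(a))\}.\tag{3}$$

*Proof.* By the Markov chain tree theorem [17], $\pi(z)(i)$ is proportional to the sum of $\prod_{e\in\mathfrak t}w_e\exp(z_e)$ over spanning trees $\mathfrak t$ directed toward $i$. Along a direction $z$, the first derivative of $\log\pi(i)$ is therefore a difference of two means of $\sum_{e\in\mathfrak t}z_e$. The second is a difference of two variances. They are bounded by $2N|z|$ and $N^2|z|^2$. Taylor's formula and $\sum_i\pi(i)=1$ give the first assertions.

The identity in (3) is the balance equation at $a$. For $z=0$ it reads $\sum_{j\ne a}q(a)w_{aj}=\sum_{i\ne a}q(i)w_{ia}$. This number is at most $\min\{q(a),1-q(a)\}$, and dividing by $q(a)$ gives the inequality. □

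*The target law.* Define
$$g(v)=\int_0^1(1-\cos\omega v)\,\omega^{-5/2}\,d\omega.$$
We have $\int_0^1\min\{1,\omega|v|\}\,\omega^{-3/2}d\omega\le4\sqrt{|v|}$, and $1-\cos y\ge y^2/3$ on $[-1,1]$. Hence
$$g\ge0,\qquad |g'(v)|\le4\sqrt{|v|},\qquad |g''|\le2,\qquad g(v)\ge\tfrac23(|v|^{3/2}-1).\tag{4}$$

Play is divided into epochs, during which $\theta$ is fixed. An epoch has at most $2s$ *regular* periods, numbered $t=1,2,\dots$ and grouped into blocks of length $H$. Member $k$ records
$$x_t^k(e)=\ell_t^k(a_t)\,w_eM(q,a_t)_e,\qquad X_t^k=\sum_{v\le t}x_v^k,\qquad Y_t^k=X_t^k-X^k_{H\lfloor t/H\rfloor}.$$
Its total over block $j$ is $V_j^k=X^k_{jH}-X^k_{(j-1)H}$. Dropping the superscript $k$ means summing over members. By (3), $|x_t^k|\le1$ and $|x_t|\le1$. Applying $g'$ coordinatewise, put
$$z_t=\rho\,[g'(X_t)+g'(Y_t)],\qquad p_{t+1}\propto q\exp(Dz_t).\tag{5}$$
By (4), $|z_t|\le s^{-1/2}$. The cluster aims to play according to $p_t$, although no member knows it. The next lemma makes this possible.

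**Lemma 2.** *Let $n$ be the largest power of two dividing $t$. Let $c\in\mathbb R^{S\times S}$ be known to all members, with $|c|\le\Lambda\sqrt n$. Without communicating, the members can raise private flags so that, given their records and $c$,*
$$\mathbb P(\text{no flag})=\exp\big(-\lambda_n+\langle c,z_t-z_{t-n}\rangle\big)\ge1-O(n/s).$$
*The number $\lambda_n$ does not depend on $c$ or on the records.*

*Proof.* We have $|X_t^k-X_{t-n}^k|\le n$. The same holds for $Y^k$: if $n<H$ the difference is a sum of $n$ increments, and otherwise both terms vanish.

For real numbers with $|y_k-v_k|\le n$, the difference $g'(\sum_ky_k)-g'(\sum_kv_k)$ equals
$$\int_0^1\sum_{l=1}^m\operatorname{Im}\Big[\prod_{k<l}\mathrm e^{\mathrm i\omega y_k}\,\big(\mathrm e^{\mathrm i\omega y_l}-\mathrm e^{\mathrm i\omega v_l}\big)\prod_{k>l}\mathrm e^{\mathrm i\omega v_k}\Big]\,\omega^{-3/2}d\omega .$$
Divide the middle factor by $2\min\{1,\omega n\}$, which bounds its modulus. Expand all factors into real and imaginary parts. Use the key to pick one of the resulting products uniformly, to pick $X$ or $Y$, and to draw $\omega$ with density proportional to $\min\{1,\omega n\}\omega^{-3/2}$. For each $e$, this gives
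$$z_t(e)-z_{t-n}(e)=K_n\,\mathbb E\prod_kh_k .$$
Here $K_n=O(\rho\sqrt n)$ is a fixed number, and member $k$ can compute $h_k\in[-1,1]$.

For each $e$, the members run a common Poisson number of independent trials, with mean $2^mK_n\Lambda\sqrt n=O(n/s)$. A trial draws the $h_k$ as above. It also draws common signs $\sigma\in\{\pm1\}^m$ with probabilities $2^{-m}\big(1+\frac{c_e}{\Lambda\sqrt n}\prod_k\sigma_k\big)$. Using a private coin, member $k$ passes with probability $(1+\sigma_kh_k)/2$, and otherwise raises its flag. Everyone passes with probability
$$2^{-m}\Big(1+\frac{c_e}{\Lambda\sqrt n}\,\mathbb E\prod_kh_k\Big).$$
The number of trials that raise a flag is thus Poisson. Its probability of being zero is the stated expression, with $\lambda_n=N^2(2^m-1)K_n\Lambda\sqrt n$. □

**Algorithm 1:** *Cluster Learning by Vetoes and Comparisons*

0) **Initialization:** Set $\theta=0$.

1) **Planning:** Begin an epoch. Compute $w,q,D$. Using the key, draw a plan $b_1,\dots,b_{2s}$ independently from $q$. Lower all flags, clear the records and set $t=1$.

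2) **Action Selection:** Member $k$ plays $b_t^k$ if its flag is down. Otherwise it *vetoes* by playing another action. If the observed profile differs from $b_t$, go to Step 5. If not, the period is regular and is recorded. Put $u_t=1/(q(a_t)+1/s)\in[1/2,s]$. If $u_1+\dots+u_t\ge s$, go to Step 5.

3) **Trials:** Let $n$ be the largest power of two dividing $t$. With $\mathbf 1_e$ the unit vector, put $\zeta_e=\sum_{v=t+1}^{t+n}(D\mathbf 1_e)(b_v)$. Apply Lemma 2 with $c_e$ equal to $\zeta_e$ clipped to $[-\Lambda\sqrt n,\Lambda\sqrt n]$.

4) **Comparison:** If $m=2$ and $t=jH$ for an integer $j$, insert one *test* period, as follows.

- Using the key, draw a uniformly shifted cubic grid of side $H$ in $\mathbb R^{S\times S}$. Member 1 notes the cell of $V_j^1$, and member 2 the cell of $-V_j^2$. A member's *label* is its list of cells in this epoch.
- Using the key, assign a fresh independent sample from $q$ to every possible label. Each member plays its own coordinate of the profile assigned to its label.
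- A member raises its flag if its partner's action differs from that profile. The test *succeeds* if the two profiles are equal, which happens exactly when neither member sees a discrepancy.

Whether or not a test was held, increase $t$ and return to Step 2.

5) **Information Exchange and Update:** Let $\bar u\le2s$ be the sum of the $u_t$ in the epoch. Using the key, draw a regular period $\tau$ with probability $u_\tau/\bar u$. The members exchange the data needed to compute
$$\Delta=\sum\ell(a)M(q,a)+\frac{\bar u}{u_\tau}\,\ell_\tau(a_\tau)\,[M(p_\tau,a_\tau)-M(q,a_\tau)].\tag{6}$$
The sum runs over the epoch's regular periods and successful tests, with $a$ and $\ell(a)$ the realized profile and loss. Set $\theta\leftarrow\theta+\eta\Delta$ and go to Step 1.

*Remark 1.* Step 5 takes $O(\Lambda)$ periods, with each member using two of its actions as bits. A member first says whether it saw a test fail; only the last test of an epoch can fail. It then sends its loss totals, separately for each $a\in S$, over the successful tests and over four initial segments of the regular periods. These end at $H\lfloor(\tau-1)/H\rfloor$, at $\tau-1$, at $\tau$, and at the end of the epoch. In units of $1/T$, these are $O(1)$ integers of size at most $T^2$.

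## 3 Global Behavior and Convergence Analysis

### 3.1 Global Behavior and Cluster-Correlated Equilibrium

Let $\bar{\mathbf z}_t$ be the empirical distribution of the action profiles of all players up to period $t$.

**Definition 1.** A distribution $\mathbf z$ is a *cluster-correlated $\varepsilon$-equilibrium* if, for every cluster $C$ and all its joint actions $i,j$,
$$\sum_{a^{-C}}\mathbf z(i,a^{-C})\,[W(j,a^{-C})-W(i,a^{-C})]\le\varepsilon .$$
We denote the set of these distributions by $\mathcal D_\varepsilon$.

Thus $\mathcal D_0$ is the nonempty polytope of correlated equilibria of the game whose players are the clusters. Suppose every $f$ is an exact potential. Summing the inequalities over the actions of a player's cluster mates then shows that each element of $\mathcal D_0$ is a correlated equilibrium of the original game. The converse fails: consensus on an inferior action can be a strict Nash equilibrium.

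### 3.2 Convergence to Cluster-Correlated Equilibrium

**Theorem 1.** *In the model of Section 2.1, suppose a cluster of $m\ge2$ members uses Algorithm 1, with $T$ large in terms of $N$. Against any strategies of the outsiders, with probability at least $1-T^{-2}$,*
$$\max_{t\le T}\mathrm{Reg}_t=\begin{cases}O(T^{11/19}\log^5T),&m=2,\\ O(T^{3/5}\log^5T),&m\ge3.\end{cases}$$

Up to logarithms, the regret is $T/s+s\sqrt H$. The first term is the cost of the exchanges. In the second, $H$ bounds the unannounced evidence $X_t$. Trivially $|X_t|\le2s$, and comparisons let two members reduce this to about $s^{3/4}$.

*Proof.* Let $I_1,I_2,\dots$ be adapted variables in $[0,1]$ with conditional means $\mu_1,\mu_2,\dots$. Each of the following fails with probability at most $T^{-10}$.

- (P1) For all $v$, $\sum_{r\le v}I_r\le2\sum_{r\le v}\mu_r+10\Lambda$.
- (P2) If the $I_r$ are indicators, the sum of the $\mu_r$ before the first $I_r=1$ is at most $10\Lambda$.

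Both follow from the maximal inequality for nonnegative supermartingales, applied to $\exp\sum_r(I_r-2\mu_r)$ and to $\prod_r(1-I_r)\exp(\mu_r)$. We use $O(T)$ bounds with this failure probability, and work on the event that all of them hold.

1) *The cluster plays the target law.* Let the *history* consist of the outsiders' randomness, past actions, flags, used grids and sampled indices $\tau$. It excludes the unused plan and the internal randomness of the trials. The history determines the next loss function, and whether the next period is regular.

Define an ideal process with one change. Whenever Step 3 raises no flag, the entries $b_{t+1},\dots,b_{t+n}$ are redrawn independently, each from its previous law reweighted by $\exp(D(z_t-z_{t-n}))$. In this process, given a history with no flag raised in the current epoch, the unused entries are independent with the laws so assigned.

Entry $v$ is reweighted at exactly those $t>0$ obtained from $v-1$ by setting a final segment of its binary digits to zero. The exponents telescope. So the entry's law is always proportional to $q\exp(Dz_{t'})$ for some $t'$, and it equals $p_v$ when the entry is played.

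Now compare one real and one ideal execution of Step 3, both starting from the ideal law. Put $Z=\langle\zeta,z_t-z_{t-n}\rangle$. Given the plan, let $\alpha$ be the probability of no flag, and let $\alpha^*=\exp(-\lambda_n+Z)$. Reweighting the plan by $\alpha^*$ gives exactly the law of the redrawn plan. The two executions therefore differ in total variation by at most
$$\mathbb E|\alpha-\alpha^*|\le\mathbb E\big[(1+\exp Z)\,\mathbb I\{|\zeta|>\Lambda\sqrt n\}\big].$$
By Lemma 1, $\zeta_e$ is a sum of $n\le2s$ independent terms of size $O(1)$ and mean $O(s^{-1/2})$. Also $|z_t-z_{t-n}|=O(\rho\sqrt n)$. Hoeffding's bounds give
$$\mathbb P(|\zeta|>\Lambda\sqrt n)\le\exp(-\Omega(\Lambda^2)),\qquad \mathbb E\exp(2Z)=O(1).$$
By Cauchy–Schwarz, the distance is at most $\exp(-\Omega(\Lambda^2))$. Summing over at most $T$ executions, the two processes differ by $o(T^{-2})$. From now on we analyze the ideal one.

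2) *Unannounced evidence stays small.* We claim that in every epoch
$$|X_t|=O(H\Lambda).\tag{7}$$
For $m\ge3$ this follows from $t\le2s=H$. Let $m=2$. Since $|V_j|\le H$, the two cells of block $j$ differ with conditional probability between $|V_j|/H$ and $\sum_e|V_j(e)|/H$. By (P2), the tested blocks before the first such difference contribute at most $10H\Lambda$ to $|X_t|$. The next block contributes at most $H$.

After a difference, the labels stay different. Each test then fails with probability $\delta=1-\sum_aq(a)^2>0$. By (P2), at most $10\Lambda/\delta$ more tests succeed, so at most $10H\Lambda/\delta$ regular periods remain. In each of them $|x_t|\le2(1-q(a_t))$ by (3). The conditional mean of $1-q(a_t)$ is at most $2\delta$, because $p_t\le2q$. By (P1), these periods contribute $O(H\Lambda)$. This proves (7).

3) *A potential inequality.* Define
$$\Phi(\theta)=\min_{\nu>\max_e\theta_e}\Big[\nu-\sum_e\log(\nu-\theta_e)\Big].$$
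The minimizer is the $\nu$ that defines $w$, and it is at most $\max_e\theta_e+N^2$. Crudely $|\theta|\le T^2$ throughout, so $\Phi(\theta)\ge\max_e\theta_e-O(\Lambda)$. Also $\Phi(0)=O(1)$.

Consider a completed epoch, and let $X$ be the final value of $X_t$. Put $r_t=\ell_t(a_t)M(p_t,a_t)$ in regular periods, and $r=\ell(a)M(q,a)$ in successful tests. By Lemma 1, $M(p_t,a)=(1+O(s^{-1/2}))M(q,a)$ entrywise, and $|M(q,a_t)|\le u_t$. Hence the last term of (6) is $O(\sqrt s)$, and
$$\Delta=\sum r+\xi,\qquad|\xi|=O(\sqrt s),$$
where $\xi$ has mean zero over the choice of $\tau$. There are at most $2s/H$ tests, so (3) gives $w_e\Delta_e=X(e)+O(\sqrt s)$. In particular $|\eta w_e\Delta_e|\le1/2$. Keep $\nu$ fixed and use $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. This gives
$$\frac{\Phi(\theta+\eta\Delta)-\Phi(\theta)}{\eta}\le\sum\langle w,r\rangle+\langle w,\xi\rangle+2\eta\sum_eX(e)^2+O(\eta s).\tag{8}$$

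For a test, $\langle w,r\rangle=0$ by (3). For a regular period, Lemma 1 gives
$$w_er_t(e)=x_t(e)+O(s^{-1/2}),\qquad\sum_ew_e\exp(z_{t-1}(e))\,r_t(e)=O(1/s).$$
Expanding the exponential yields $\langle w,r_t\rangle=-\langle z_{t-1},x_t\rangle+O(1/s)$.

By (4), $g'(v)y\ge g(v+y)-g(v)-1$ for $|y|\le1$. Apply this to both terms of $z_{t-1}$ and telescope. If the epoch has $t^*$ regular periods, then
$$\sum\langle w,r\rangle\le-\rho\sum_eg(X(e))-\rho\sum_{j,e}g(V_j(e))+O(t^*/s),$$
where $j$ ranges over complete blocks. The first term absorbs the quadratic term in (8). Indeed, by (7) and (4), for large $T$,
$$2\eta X(e)^2=O(\rho\Lambda^{-1/2})\,|X(e)|^{3/2}\le\rho\,[g(X(e))+1].$$

Now sum over the first $E$ completed epochs, for any $E$. Let $G$ be the sum of $g(V_j(e))$ over all their complete blocks and all $e$. By Azuma's inequality, both $|\sum\xi|$ and $|\sum\langle w,\xi\rangle|$ are
$$O(\sqrt{sE\Lambda})=O(s\Lambda^3+E/\Lambda^2).$$
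Since $\eta s\le\Lambda^{-2}$ and $s=O(B)$, the state after these epochs satisfies
$$\frac{\max_e\theta_e}{\eta}+\rho G=O(B\Lambda^3+E/\Lambda^2).\tag{9}$$
Both terms on the left are nonnegative, because $g\ge0$ and $\theta$ has zero diagonal.

4) *There are few epochs.* An epoch ends for one of three reasons, and we count each by (P1).

- *The $u_t$ sum to at least $s$.* The conditional mean of $u_t/s$ is at most $2N/s$. So this happens $O(B)$ times.
- *A trial raises a flag.* In an epoch with $t^*$ regular periods, the values of $n$ in Step 3 sum to $O(t^*\Lambda)$. By Lemma 2, this happens $O(B\Lambda)$ times.
- *A test fails.* This requires $m=2$ and a block in that epoch whose cells differ. For $v\ge0$ we have $v\le H^{2/3}+H^{-1/3}v^{3/2}$. There are at most $T/H$ complete blocks, and $H^{4/3}\ge s$. By (4), the sum of $|V_j(e)|/H$ over these blocks and all $e$ is $O((T+G)/s)$. So this happens $O(B+\Lambda\rho G)$ times.

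With (9), we get $E=O(B\Lambda^4+E/\Lambda)$. Hence $E=O(B\Lambda^4)$ for large $T$. Returning to (9), for every pair $e$,
$$\sum r(e)=\theta_e/\eta-\sum\xi(e)\le O(B\Lambda^3),\tag{10}$$
where the sums run over the first $E$ epochs.

5) *From estimated to realized regret.* In a regular period, put $\tilde a=a_t$ and $p=p_t$. In any test, let $\tilde a$ be the profile assigned to member 1's label, and put $p=q$. In both cases $\tilde a$ has conditional law $p$. It is the profile actually played, except possibly in a failed test.

Fix $i\ne j$ and put $c=p(i)\ell(j)$. Then
$$\begin{aligned}&\mathbb I\{\tilde a=i\}[\ell(i)-\ell(j)]-\ell(\tilde a)M(p,\tilde a)_{ij}\\&\qquad=\frac{\mathbb I\{\tilde a=i\}\,\ell(i)}{1+sp(i)}+\big(p(i)-\mathbb I\{\tilde a=i\}\big)\ell(j)+c\Big(\frac{\mathbb I\{\tilde a=j\}}{p(j)+1/s}-1\Big).\end{aligned}$$
The first term has conditional mean at most $1/s$, so it sums to $O(B)$ by (P1). The second sums to $O(\sqrt{T\Lambda})$ by Azuma's inequality.

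Call the third term $F$, and put $y=c/(1+sp(j))<1$. Since $\exp(y)-1\le y/(1-y)\le c/(sp(j))$, the conditional mean of $\exp(F/s)$ is at most $(1+c/s)\exp(-c/s)\le1$. By the maximal inequality, the third terms sum to at most $10s\Lambda$.

Every entry of $M$ is at most $1$, so removing the failed tests from this comparison costs $O(E)$. Vetoes and exchanges occupy $O(E\Lambda)$ periods, and an unfinished epoch occupies $O(s)$. Together with (10), this bounds the regret at every time by $O(B\Lambda^5)$. □

**Corollary 1.** *Suppose the clusters have independent keys, and each runs Algorithm 1 afresh on successive horizons that double in length. Let $\chi=11/19$ if no cluster has more than two members, and $\chi=3/5$ otherwise. Almost surely, for all large $t$, we have $\bar{\mathbf z}_t\in\mathcal D_{\varepsilon_t}$ with $\varepsilon_t=O(t^{\chi-1}\log^5t)$. The distance from $\bar{\mathbf z}_t$ to $\mathcal D_0$ obeys the same bound. Here the constants may depend on the game.*

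*Proof.* A singleton cluster runs the two-member algorithm with a simulated partner whose action affects nothing. By the Borel–Cantelli lemma, the bound of Theorem 1 holds on all but finitely many horizons. Summing gives $\mathrm{Reg}_t=O(t^\chi\log^5t)$ for every cluster, which is the first claim. The second follows from Hoffman's bound [18]: the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. □

## 4 An Example in Which the Exponents Are Optimal

The notation of this section is independent of Algorithm 1. In the *consensus game*, each of $m\ge2$ members chooses $0$ or $1$. The common local payoff $f$ is $1$ if all agree and $0$ otherwise. One outsider chooses *inputs* $(\alpha,\beta)\in\{0,1\}\times\{-1,0,1,2\}$, and
$$U_g^1=\tfrac12+\tfrac15\alpha a^1,\qquad U_g^2=\tfrac12-\tfrac15\beta a^2,\qquad U_g^k=\tfrac12\quad(k\ge3).$$

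**Theorem 2.** *There is $c>0$ such that the following holds for all large $T$. For every learning rule of the cluster in the consensus game, with any key, the outsider has a strategy, depending on the cluster's past actions, under which the expected external regret is at least*
$$c\,T^{11/19}/\log^2T\quad\text{if }m=2,\qquad\qquad c\,T^{3/5}\quad\text{if }m\ge3.$$

*Proof.* The outsider will be deterministic and will keep $x_t=\alpha_t-\beta_t$ in $\{-1,0,1\}$. Put $X_t=\sum_{v\le t}x_v$ and $y_t=a_t^1$. Let $d_t$ indicate that the members disagree in period $t$.

Relative to consensus on $0$, consensus on $1$ earns $x_t/5$, and a disagreement earns at most $-3/5$. The external regret is therefore at least $Q_T/5$, where
$$Q_t=\max\{X_t,0\}-\sum_{v\le t}(x_vy_v-2d_v).$$

1) *Reduction to one stage.* Fix an integer $n$, a number $L\ge2n$ and $\gamma>0$. The outsider plays in *stages* of between $1$ and $n$ periods, whose length it may choose adaptively. For a stage starting at $X$ with $|X|<L$, put $\mu=\frac12+\frac X{2L}\in[0,1]$. Define the stage's gain by
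$$\Gamma=\sum_t[x_t(\mu-y_t)+2d_t]+\frac{(\sum_tx_t)^2}{4L}.$$
Suppose that after every history with $|X|<L$, some stage strategy has conditional expected gain at least $\gamma$. We claim the outsider can then ensure
$$\mathbb EQ_T\ge\min\{L/8,\ \gamma(T/n-1)\}.\tag{11}$$

It plays such stages until $|X|\ge L$ or fewer than $n$ periods remain. Afterwards it uses inputs $(0,0)$, under which $Q$ cannot decrease. Let $\Psi(X)=X/2+X^2/(4L)$. The gain of a stage is the increment of $\Psi(X)-\sum(x_ty_t-2d_t)$. When the stages stop, $|X|\le3L/2$, and so
$$Q-\sum\Gamma=\max\{X,0\}-\Psi(X)=\frac{|X|(2L-|X|)}{4L}\ge\frac{|X|}8 .$$
Thus $\mathbb EQ_T$ is at least the expectation of $|X|/8$ plus $\gamma$ times the number of stages. Either $|X|\ge L$ or more than $T/n-1$ stages were played. This gives (11).

It remains to derive a contradiction, for suitable $n,L,\gamma$, from the assumption
$$\text{after some history with }|X|<L,\text{ every stage strategy has }\mathbb E\Gamma<\gamma.\tag{12}$$
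Condition on that history and number the stage's periods from $1$. Couple all stage strategies by giving them the same key and private coins.

2) *Solo paths.* For $\alpha\in\{0,1\}^n$, let $y^1(\alpha)$ be the sequence member 1 would play under inputs $\alpha$ if the others matched its action in every period. Define $y^2(\beta)$ likewise. Members $k\ge3$ have solo paths that depend on no input.

Under inputs $(\alpha,\beta)$, all members follow their solo paths up to and including the first period in which these paths disagree. Call that period $\tau(\alpha,\beta)$, or $\infty$ if there is none. Put $\sigma(\alpha)=\tau(\alpha,\alpha)$. Under $(\alpha,\alpha)$ the gain is $2\sum d_t$, so (12) gives
$$\mathbb P(\sigma(\alpha)\le n)\le\gamma.\tag{13}$$

For an interval $I$, let $Z_I(\alpha)$ be the largest absolute sum of $y^1_t(\alpha)-\mu$ over an initial segment of $I$. For every $\lambda>0$,
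$$\mathbb P\big(Z_I(\alpha)>\lambda\sqrt{|I|}+1\big)\le\gamma+2\exp(-2\lambda^2).\tag{14}$$
To see this, let the outsider use $\alpha$ for $n$ periods. Let $p_t$ be the probability of $y_t=1$ given past actions. The outsider chooses $\beta_t$ so that $x_t=1$ if $\mu\ge p_t$, and $x_t=-1$ otherwise. By (12), $\mathbb E\sum(|\mu-p_t|+2d_t)<\gamma$. So with probability at least $1-\gamma$, there is no disagreement and $\sum|\mu-p_t|\le1$. On that event $y=y^1(\alpha)$. The maximal Azuma–Hoeffding inequality for $\sum(y_t-p_t)$ now gives (14).

3) *Three or more members.* Take $n=\lceil T^{2/5}\rceil$, $L=n^{3/2}/32$, $\gamma=1/16$ and $K=2\sqrt n+1$. Let $\mathbf 0$ and $\mathbf 1$ be the constant sequences. By (13) and (14), with probability at least $3/4$,
$$\sigma(\mathbf 1)>n,\qquad\sigma(\mathbf 0)>n,\qquad Z_{[1,n]}(\mathbf 1)\le K.$$
On this event, both $y^1(\mathbf 1)$ and $y^2(\mathbf 0)$ equal the solo path of every member $k\ge3$. Hence $\tau(\mathbf 1,\mathbf 0)>n$.

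Let the outsider use $(\mathbf 1,\mathbf 0)$, stopping early if $|\sum(y_t-\mu)|$ exceeds $K$. On the event above, the stage lasts $n$ periods. Therefore
$$\mathbb E\Gamma\ge-(K+1)+\frac34\cdot\frac{n^2}{4L}=4\sqrt n-2>\gamma .$$
This contradicts (12), and (11) gives the bound for $m\ge3$.

4) *Two members: exchanging the inputs.* Take
$$J=\lceil T^{2/19}\rceil,\qquad n=J^3,\qquad L=J^{11/2},\qquad\gamma=\frac1{J\log^2J}.$$
Let $\alpha,\alpha'\in\{0,1\}^n$ be such that $\alpha-\alpha'$ is the indicator of an interval $I$. Put $K_I=\sqrt{|I|\log n}+1$. By (14), $\mathbb P(Z_I(\alpha)>K_I)\le2\gamma$ for large $T$.

Consider two stage strategies, with inputs $(\alpha,\alpha')$ and $(\alpha',\alpha)$. Each stops after the first disagreement, or once the running sum of $y_t-\mu$ over $I$ exceeds $K_I$ in absolute value, or after $n$ periods. Let $G$ and $G'$ be their sums of $x_t(y_t-\mu)$ over periods of agreement. Both are at most $K_I+1$ in absolute value. We claim that $G+G'=0$ outside the event
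$$F=\{\sigma(\alpha)\in I\}\cup\{\sigma(\alpha')\in I\}.$$

The inputs coincide before $I$. So outside $F$, the times $\sigma(\alpha)$ and $\sigma(\alpha')$ either both precede $I$ or both follow it. In the first case $G=G'=0$. In the second, $y^1(\alpha)=y^2(\alpha)$ and $y^1(\alpha')=y^2(\alpha')$ through the end of $I$. Until then, the two strategies have the same periods of agreement and the same actions in them. Their values of $x_t$ are opposite, which proves the claim.

A period of disagreement contributes at least $1$ to the first sum in $\Gamma$. Adding the two instances of (12) gives
$$\mathbb P(\text{first strategy ends in disagreement})+\frac{|I|^2}{4L}\,\mathbb P(\text{it lasts }n\text{ periods})\le2\gamma+2(K_I+1)\mathbb P(F).$$
If $Z_I(\alpha)\le K_I$, the first strategy runs until $\min\{\tau(\alpha,\alpha'),n\}$. Consequently
$$\mathbb P(\tau(\alpha,\alpha')\le n)\le4\gamma+2(K_I+1)\mathbb P(F),\tag{15}$$
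$$\frac{|I|^2}{4L}\,\big[\mathbb P(\tau(\alpha,\alpha')>n)-2\gamma\big]\le2\gamma+2(K_I+1)\mathbb P(F).\tag{16}$$

5) *Two members: a random chain.* Split $[1,n]$ into $J$ intervals of length $J^2$. List them in a uniformly random order $I_1,\dots,I_J$, independent of everything else. Let $\alpha^r$ be the indicator of $I_1\cup\dots\cup I_r$, so that $\alpha^0=\mathbf 0$ and $\alpha^J=\mathbf 1$. Let $F_r$ be the event $F$ for the pair $(\alpha^r,\alpha^{r-1})$.

Given $\alpha^r$, the interval $I_r$ is uniform among $r$ disjoint intervals. Given $\alpha^{r-1}$, it is uniform among $J-r+1$. Averaging over the order and using (13),
$$\sum_r\mathbb P(F_r)\le\sum_r\Big(\frac\gamma r+\frac\gamma{J-r+1}\Big)\le2\gamma(1+\log J).$$
If $\sigma(\alpha^r)>n$ and $\tau(\alpha^r,\alpha^{r-1})>n$ for all $r\ge1$, then
$$y^1(\alpha^J)=y^2(\alpha^{J-1})=y^1(\alpha^{J-1})=\dots=y^2(\alpha^0).$$
So (13) and (15) give
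$$\mathbb P(\tau(\mathbf 1,\mathbf 0)\le n)\le5J\gamma+O(J\sqrt{\log J})\cdot\gamma\log J=O(\log^{-1/2}J).$$

Finally, apply (16) to $(\mathbf 1,\mathbf 0)$ with $I=[1,n]$. For large $T$, its left side is at least $n^2/(8L)=\sqrt J/8$. By (13), $\mathbb P(F)\le2\gamma$, so its right side is $O(\sqrt J\log^{-3/2}J)$. This is a contradiction, so (12) is false. By (11),
$$\mathbb EQ_T\ge\min\Big\{\frac{J^{11/2}}8,\ \frac{T/J^3-1}{J\log^2J}\Big\}=\Omega\big(T^{11/19}/\log^2T\big).\qquad\square$$

*Remark 2.* The key cannot be dropped, for the same reason as in [8, Proposition 1]. Suppose the members have only independent private coins. Against a deterministic outsider, their actions are then independent given past actions. With $p_t$ as above, the conditional probability of disagreement is at least $\min\{p_t,1-p_t\}$. Let the outsider take $x_t=1$ if $p_t\le1/2$ and $x_t=-1$ otherwise. Since $\max\{X,0\}\ge X/2$,
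$$\mathbb EQ_T\ge\sum_t\mathbb E\big[\,|\tfrac12-p_t|+2\min\{p_t,1-p_t\}\big]\ge T/2 .$$

## 5 Conclusion

With a common key, observing actions is enough for a cluster to learn as one player against arbitrary outsiders. The optimal worst-case regret exponent is $11/19$ for two members and $3/5$ for every larger fixed size, for both external and internal regret.

The lower bounds concern guarantees against arbitrary outsiders, and do not exclude faster convergence when all clusters follow a jointly designed rule. We have not optimized the logarithmic factors, or the dependence on the number of joint actions, which grows exponentially with the cluster size.
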